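# A SHORT PROOF OF THE COMPARISON THEOREM FOR TWO CLASSES OF CONTRACTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Wang and Yang compared two classes of contraction methods for monotone variational inequalities which share a predictor and a step size but correct along different directions. Under their criteria on the directions, they gave a lower bound for the progress of one step of each class. They showed that the second bound exceeds the first by at least the squared distance between the two new iterates. This note gives a simpler proof of these three inequalities, for every nonnegative step size and every symmetric positive definite metric. The criteria say that two affine functions are ordered on the feasible set and are nonpositive at the solutions. Each correction minimizes a quadratic built from one of these functions. One completion of the square and the projection inequality then give the whole theorem.

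*Mathematics subject classification:* 65K10, 90C25, 90C30.

*Key words:* Monotone variational inequalities, Contraction methods, Three-point inequality.

## 1. Introduction

Given a nonempty closed convex set $\Omega\subseteq\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, the variational inequality $\mathrm{VI}(\Omega,F)$ asks for a point $u^*\in\Omega$ with

$$(v-u^*)^TF(u^*)\ge 0,\qquad \forall\, v\in\Omega. \tag{1.1}$$

We suppose that its solution set $\Omega^*$ is nonempty and that $F$ is monotone on $\Omega$, that is, $(v-w)^T(F(v)-F(w))\ge0$ for $v,w\in\Omega$.

Projection and contraction methods [5–7, 13, 14] compute a predictor $\tilde u$ from the current point $u$, and then a correction that moves closer to $\Omega^*$. One predictor often supplies two directions, $d_1$ and $d_2$, which admit the same step size. Following the earlier comparison in [11], He, Wang and Yang [10] formulated abstract criteria for such a pair. Their main result [10, Theorems 4.1–4.3] is that, under these criteria, the decrease in squared distance to a solution has lower bounds $q_1$ and $q_2$ for the two corrections, and that $q_2\ge q_1$ with an explicit gap. Paired directions were developed further in [2, 8, 9].

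The proof in [10] treats the two corrections separately. For the second, it expands the projection inequality, splits an inner product at $\tilde u$, substitutes the two hypotheses, and reassembles the terms into a square. The later proof of Dong, Jiang and Gibali [4, Lemma 3.3], for a variant that projects onto a half-space, takes the same route.

The purpose of this note is to remove that computation. We attach an affine function $\ell_i$ to each direction so that the criteria become

$$\ell_i\le 0\ \text{ on }\Omega^*,\qquad \ell_1\le\ell_2\ \text{ on }\Omega.$$

The $i$-th correction minimizes $L_i(v)=\|v-u\|_G^2+2\alpha\ell_i(v)$ over $\Omega$, where $\alpha\ge0$ is the step size. The key observation is that $q_1$ and $q_2$ are the values of the *same* function $L_1$ at the two new iterates. The two lower bounds then have a common one-line proof.

The tools are known. Inequality (4.5) below is the quadratic case of the three-point inequality for proximal steps; see Chen and Teboulle [3]. Reading a projected step as the minimization of a regularized affine model is standard; see Asi and Duchi [1], in particular their Lemma 3.3. Half-spaces containing the solutions underlie the method of Solodov and Svaiter [12], and step-dependent lower bounds for extragradient-type methods are studied in [15, 16]. What we add is the translation of the criteria of [10] into an ordered pair of affine functions, and the proof that results. No result of these papers is assumed.

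Section 2 recalls the projection inequality. Section 3 states and translates the criteria, and Section 4 proves the theorem. Section 5 verifies the criteria for the linear and nonlinear methods considered in [10], and Section 6 concludes.

## 2. Preliminaries

Fix a symmetric positive definite matrix $G$ and put $\|v\|_G^2=v^TGv$. Let $P_{\Omega,G}(z)$ be the point of $\Omega$ nearest to $z$ in this norm, and write $P_\Omega$ when $G=I$. By first-order optimality, a point $p\in\Omega$ equals $P_{\Omega,G}(z)$ exactly when

$$(v-p)^TG(p-z)\ge0,\qquad\forall\,v\in\Omega. \tag{2.1}$$

Writing $v-z=(v-p)+(p-z)$, we obtain for this $p$ the projection inequality

$$\|v-z\|_G^2\ge\|p-z\|_G^2+\|v-p\|_G^2,\qquad\forall\,v\in\Omega. \tag{2.2}$$

## 3. The Two Classes of Methods

We consider a single iteration. Its data are a current point $u\in\mathbb R^n$, a predictor $\tilde u\in\Omega$, a real number $\varphi$ and two vectors $d_1,d_2$. In [10] the last three are denoted by $\varphi(u,\tilde u)$, $d_1(u,\tilde u)$ and $d_2(u,\tilde u)$.

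**Criterion 3.1.** *The direction $d_1$ satisfies*

$$(u-u^*)^Td_1\ge\varphi,\qquad\forall\,u^*\in\Omega^*. \tag{3.1}$$

**Criterion 3.2.** *The directions $d_1$ and $d_2$ satisfy*

$$\tilde u=P_\Omega[\tilde u-(d_2-d_1)], \tag{3.2}$$

$$(\tilde u-u^*)^Td_2\ge\varphi-(u-\tilde u)^Td_1,\qquad\forall\,u^*\in\Omega^*. \tag{3.3}$$

For a step size $\alpha\ge0$, the first and second classes of methods produce

$$u_i=P_{\Omega,G}[u-\alpha G^{-1}d_i],\qquad i=1,2. \tag{3.4}$$

**Remark 3.1.** For convergence, [10] also requires $\varphi\ge c_0\|u-\tilde u\|^2$ and $\varphi\ge\tau\|d_1\|^2$ with constants $c_0,\tau>0$. It takes $\alpha=\gamma\alpha^*$, where $\gamma\in(0,2)$ and $\alpha^*=\varphi/\|G^{-1}d_1\|_G^2$. The comparison theorem needs none of these restrictions.

Define the affine functions

$$\ell_i(v)=\varphi-(u-\tilde u)^Td_1+(v-\tilde u)^Td_i,\qquad i=1,2. \tag{3.5}$$

**Lemma 3.1.** *Criterion 3.1 says that $\ell_1\le0$ on $\Omega^*$. Criterion 3.2 says that $\ell_1\le\ell_2$ on $\Omega$ and $\ell_2\le0$ on $\Omega^*$.*

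*Proof.* Since $\ell_1(v)=\varphi+(v-u)^Td_1$, conditions (3.1) and (3.3) read $\ell_1(u^*)\le0$ and $\ell_2(u^*)\le0$. By (2.1) with $G=I$, condition (3.2) means that $(v-\tilde u)^T(d_2-d_1)\ge0$ for $v\in\Omega$. This expression is $\ell_2(v)-\ell_1(v)$. $\square$

In particular, Criterion 3.2 implies Criterion 3.1.

## 4. The Main Result

For $u^*\in\Omega^*$ and $i=1,2$, the profit of the $i$-th correction is

$$\theta_i(\alpha)=\|u-u^*\|_G^2-\|u_i-u^*\|_G^2. \tag{4.1}$$

As in [10], set $u(\alpha)=u-\alpha G^{-1}d_1$ and

$$q(\alpha)=2\alpha\varphi-\alpha^2\|G^{-1}d_1\|_G^2,\qquad q_i(\alpha)=q(\alpha)+\|u(\alpha)-u_i\|_G^2. \tag{4.2}$$

Parts (a), (b) and (c) below are Theorems 4.1, 4.2 and 4.3 of [10], respectively.

**Theorem 4.1.** *Let $\alpha\ge0$ and $u^*\in\Omega^*$, and let $u_1,u_2$ be given by (3.4).*

(a) *Under Criterion 3.1, $\theta_1(\alpha)\ge q_1(\alpha)$.*

(b) *Under Criterion 3.2, $\theta_2(\alpha)\ge q_2(\alpha)$.*

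(c) *With or without the criteria, $q_2(\alpha)-q_1(\alpha)\ge\|u_2-u_1\|_G^2$.*

*Proof.* Put $L_i(v)=\|v-u\|_G^2+2\alpha\ell_i(v)$. As $\ell_i$ has gradient $d_i$, completing the square gives

$$L_i(v)=\|v-(u-\alpha G^{-1}d_i)\|_G^2+2\alpha\ell_i(u)-\alpha^2\|G^{-1}d_i\|_G^2. \tag{4.3}$$

Since $\ell_1(u)=\varphi$, this shows that

$$q_1(\alpha)=L_1(u_1),\qquad q_2(\alpha)=L_1(u_2). \tag{4.4}$$

By (4.3), the projection inequality (2.2) for the step (3.4) reads

$$L_i(v)\ge L_i(u_i)+\|v-u_i\|_G^2,\qquad\forall\,v\in\Omega. \tag{4.5}$$

Taking $i=1$ and $v=u_2$ proves (c). Taking $v=u^*$ gives, whenever $\ell_i(u^*)\le0$,

$$\theta_i(\alpha)\ge L_i(u^*)-\|u^*-u_i\|_G^2\ge L_i(u_i). \tag{4.6}$$

By Lemma 3.1 and (4.4), the case $i=1$ is (a). The case $i=2$ gives (b), because $\ell_2\ge\ell_1$ on $\Omega$ implies $L_2(u_2)\ge L_1(u_2)$. $\square$

**Remark 4.1.** The argument for (c) is that of [10] in different notation. The saving is in (a) and (b). The identity (4.3) replaces the three multi-line computations (4.13), (4.16) and (4.18) of [10], and (4.6) serves both directions. The bound $q_2$ no longer has to be assembled from cross terms: it is what $L_2(u_2)$ becomes when $\ell_2$ is lowered to $\ell_1$.

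**Remark 4.2.** The function $L_i$ is the Lagrangian, with multiplier $2\alpha$, for projecting $u$ onto $\{v\in\Omega:\ell_i(v)\le0\}$. Thus (4.6) says that each correction gains at least the corresponding dual value. Under Criterion 3.2 the second constraint function dominates the first on $\Omega$, so its dual value is at least as large.

If $d_1\ne0$, $\varphi>0$ and $\gamma\in(0,2)$, then $q(\gamma\alpha^*)=\gamma(2-\gamma)\alpha^*\varphi>0$. Parts (a) and (b) therefore contain the contraction property of both classes.

## 5. Applications to Known Methods

The two families of methods in [10, Section 5] use

$$\tilde u=P_\Omega[u-\beta F(u)],\qquad e=u-\tilde u,\qquad d_2-d_1=\beta F(u)-e,$$

with $\beta>0$. Then $\tilde u-(d_2-d_1)=u-\beta F(u)$, so (3.2) holds. By Lemma 3.1, both criteria follow once we check that $\ell_2(u^*)\le0$.

### 5.1. Linear variational inequalities

Let $F(v)=Mv+b$, where $M$ is positive semidefinite and need not be symmetric. The methods of [5, 6, 13] correspond to $\beta=1$ and

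$$\varphi=\|e\|^2,\qquad d_1=(I+M^T)e,\qquad d_2=M^Te+F(u).$$

Substituting in (3.5), and then using $F(u)=F(v)-M(v-u)$, we get

$$\begin{aligned}\ell_2(v)&=e^TM(v-u)+(v-\tilde u)^TF(u)\\&=(v-\tilde u)^TF(v)-(v-u)^TM(v-u).\end{aligned}$$

At $v=u^*$ the first term in the last line is nonpositive by (1.1), and the quadratic form is nonnegative. Hence $\ell_2(u^*)\le0$.

The following example shows that Theorem 4.1 is sharp, and that the ordering of the bounds does not extend to the profits themselves.

**Example 5.1.** Take $\Omega=\mathbb R^2_+$, $G=I$ and $F(x,y)=(y,1-x)$. The matrix $M$ is skew-symmetric, and $\Omega^*=\{(t,0):0\le t\le1\}$. At $u=(0,1)$ we have

$$\tilde u=(0,0),\qquad\varphi=1,\qquad d_1=(-1,1),\qquad d_2=(0,1).$$

The step $\alpha=\alpha^*=\frac12$ gives $u(\alpha)=u_1=(\frac12,\frac12)$ and $u_2=(0,\frac12)$. For $u^*=(t,0)$,

$$q_1=\tfrac12,\qquad q_2=\tfrac34,\qquad\|u_2-u_1\|^2=\tfrac14,\qquad\theta_1=\tfrac12+t,\qquad\theta_2=\tfrac34.$$

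At $t=0$ all three inequalities of Theorem 4.1 are equalities. For $t>\frac14$ we have $\theta_1>\theta_2$.

### 5.2. Nonlinear variational inequalities

For a general monotone $F$, the methods of [7, 11, 13, 14] correspond to

$$d_1=e-\beta(F(u)-F(\tilde u)),\qquad d_2=\beta F(\tilde u),\qquad\varphi=e^Td_1.$$

Here $\ell_2(v)=\beta(v-\tilde u)^TF(\tilde u)$. Monotonicity and (1.1) give

$$\ell_2(u^*)\le\beta(u^*-\tilde u)^TF(u^*)\le0.$$

Theorem 4.1 thus applies for every $\beta>0$. The usual condition $\beta\|F(u)-F(\tilde u)\|\le\nu\|e\|$, with $\nu\in(0,1)$, is needed only for the additional requirements in Remark 3.1.

**Remark 5.1.** The proof of (b) uses only three facts about the set onto which the correction projects: it is closed and convex, it contains $u^*$, and $\ell_1\le\ell_2$ on it. Under Criterion 3.2, part (b) therefore remains true when $\Omega$ in (3.4) is replaced by $\{v\in\mathbb R^n:\ell_1(v)\le\ell_2(v)\}$, which is a half-space or the whole space. With the data of this subsection, $G=I$ and $\alpha=\gamma\alpha^*$, this recovers the estimate of [4, Lemma 3.3] in $\mathbb R^n$.

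## 6. Conclusions

Under the criteria of He, Wang and Yang, the two corrections are proximal steps on two ordered affine functions, and their two progress bounds are values of one quadratic. The comparison theorem follows by evaluating the projection inequality at a solution and at the competing iterate. As in [10], the result compares the guaranteed progress of a single step from a common point. It does not order the actual profits or the iteration counts.

## References

[1] H. Asi and J.C. Duchi, Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity, *SIAM J. Optim.*, **29** (2019), 2257–2290; arXiv:1810.05633.

[2] X. Cai, G. Gu and B.S. He, On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators, *Comput. Optim. Appl.*, **57** (2014), 339–363.

[3] G. Chen and M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM J. Optim.*, **3** (1993), 538–543.

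[4] Q.L. Dong, D. Jiang and A. Gibali, A modified subgradient extragradient method for solving the variational inequality problem, arXiv:1801.00561, 2018.

[5] B.S. He, A projection and contraction method for a class of linear complementarity problems and its application in convex quadratic programming, *Appl. Math. Optim.*, **25** (1992), 247–262.

[6] B.S. He, A new method for a class of linear variational inequalities, *Math. Program.*, **66** (1994), 137–144.

[7] B.S. He, A class of projection and contraction methods for monotone variational inequalities, *Appl. Math. Optim.*, **35** (1997), 69–76.

[8] B.S. He, A uniform framework of contraction methods for convex optimization and monotone variational inequality (in Chinese), *Sci. Sin. Math.*, **48** (2018), 255–272.

[9] B.S. He, L.Z. Liao and X. Wang, Proximal-like contraction methods for monotone variational inequalities in a unified framework, I and II, *Comput. Optim. Appl.*, **51** (2012), 649–679 and 681–708.

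[10] B.S. He, X. Wang and J.F. Yang, A comparison of different contraction methods for monotone variational inequalities, *J. Comput. Math.*, **27** (2009), 459–473.

[11] B.S. He, X.M. Yuan and J.J.Z. Zhang, Comparison of two kinds of prediction-correction methods for monotone variational inequalities, *Comput. Optim. Appl.*, **27** (2004), 247–267.

[12] M.V. Solodov and B.F. Svaiter, A new projection method for variational inequality problems, *SIAM J. Control Optim.*, **37** (1999), 765–776.

[13] M.V. Solodov and P. Tseng, Modified projection-type methods for monotone variational inequalities, *SIAM J. Control Optim.*, **34** (1996), 1814–1830.

[14] D. Sun, A class of iterative methods for solving nonlinear projection equations, *J. Optim. Theory Appl.*, **91** (1996), 123–140.

[15] X. Wang, B.S. He and L.Z. Liao, Steplengths in the extragradient type methods, *J. Comput. Appl. Math.*, **233** (2010), 2925–2939.

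[16] Y.J. Wang, N.H. Xiu and C.Y. Wang, Unified framework of extragradient-type methods for pseudomonotone variational inequalities, *J. Optim. Theory Appl.*, **111** (2001), 641–656.
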